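# Value of Information in Credal and Bayesian Networks is Approximable in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal networks of bounded treewidth and bounded number of states can be updated on given evidence by a fully polynomial-time approximation scheme. To judge evidence that has not yet been collected, one must instead average a nonlinear function of the posterior over exponentially many outcomes. We determine the approximability of this task under the same bounds. We give a variable elimination algorithm that approximates the whole set of distributions the posterior can have, to any fixed additive error, in quasi-polynomial time. It yields bounds on the value of information. It also finds a near-optimal budgeted set of observations in a Bayesian network, with no submodularity assumption. Unless NP has subexponential-time algorithms, quasi-polynomial time is necessary: for binary networks of size $b$ and treewidth $w$, the complexity is $\exp((\log b)^{\Theta(2^w)})$. Finally, when the set of Bayesian networks is replaced by its convex hull, the lower expected utility becomes PSPACE-hard to approximate.

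*Keywords:* Credal networks, value of information, approximation scheme, valuation algebra, comparison of experiments.

## 1. Introduction

A credal network [5] describes a set of Bayesian networks over a common graph. In an extensively specified network, each variable has a finite set of conditional probability tables, and choosing one table per variable gives a Bayesian network. The convex hull of the resulting joint distributions is the *strong extension*.

Computing posterior bounds exactly is NP-hard even on very simple graphs [4, 19]. Mauá, de Campos and Zaffalon [20] showed that there is nevertheless a fully polynomial-time approximation scheme (FPTAS) when the treewidth and the number of states are bounded. Their algorithm summarizes a partial choice of tables by a pair of potentials and keeps one representative of each group of similar pairs. It relies on the evidence being fixed, which makes the summaries vectors of bounded dimension.

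Many questions arise before the evidence is known. One may ask how accurate a diagnosis will be once some tests are performed, or which tests to buy. This is preposterior analysis, or the theory of the value of information [11, 21]. Its objective averages a nonlinear function of the posterior over all outcomes of the tests. A partial choice is now described by exponentially many potentials, so the argument of [20] does not apply. Moreover, the lower value over the Bayesian networks need not equal the lower value over their convex hull. The latter is the value guaranteed by the best robust decision rule [10]. Iskandar [12] discusses the related distinction between envelopes of precise values and values of decision rules.

The problem is difficult already for precise models. Krause and Guestrin [17] choose observations optimally in chains. They also show that the problem is $\mathrm{NP}^{\mathrm{PP}}$-hard in polytrees, and that evaluating one set of observations is #P-hard in naive Bayes models. Greedy selection achieves a factor of essentially $1-1/e$ for information gain when the observations are independent given the target [16]. Mahalanabis and Štefankovič [18] give approximation schemes for Gaussian fields of bounded treewidth, where the posterior covariance does not depend on the outcomes. We know of no earlier approximation scheme for general utilities in discrete networks of bounded treewidth. Table 1 summarizes the situation.

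| task | restrictions | result |
|---|---|---|
| posterior bounds | bounded | FPTAS [20] |
| choice of observations | precise chains | exact, polynomial [17] |
| choice of observations | precise, submodular gain | factor $1-1/e$ [16] |
| choice of observations | precise, bounded | quasi-polynomial scheme, tight (this paper) |
| upper value over the strong extension | bounded | quasi-polynomial scheme, tight (this paper) |
| lower value over the Bayesian networks | bounded | quasi-polynomial scheme (this paper) |
| lower value over the strong extension | bounded | PSPACE-hard to approximate (this paper) |

Table 1: Earlier and new results. "Bounded" refers to both the treewidth and the number of states. Tightness assumes that NP has no subexponential-time algorithms.

We show that the exponentially many potentials of a partial choice can be summarized by polylogarithmically many bits, apart from their sum. This gives a deterministic quasi-polynomial approximation scheme that serves all Lipschitz rewards at once (Section 4). We then show that a separator of constant size can really carry that many bits, which gives a matching lower bound (Section 5). Finally, we prove that the lower value over the strong extension is PSPACE-hard to approximate (Section 6). Taking the convex hull has no effect on updating, but it changes the complexity of preposterior analysis.

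Several ingredients are borrowed. The pruning of sets during variable elimination is from [20]. Our standard form is Blackwell's [2]. Merging similar outcomes of a single experiment is used by Tal and Vardy [23] and by Feng, Liu and Liu [8]. Covering by matching moments goes back to Daskalakis and Papadimitriou [6], and our counting argument is in the style of Kolmogorov and Tikhomirov [15]. The ideas behind the reductions are credited where they appear.

Section 2 develops the algebra that the algorithm uses, and Section 3 defines the inference problems. Section 7 lists the questions that remain.

## 2. Background

We keep the notation of [20]. Capital letters denote variables, lowercase letters denote sets of variables, and $\Omega_x$ is the set of configurations $\mathbf x$ of $x$. A *potential* over $x$ is a nonnegative function on $\Omega_x$. Potentials are combined ($\times$) by multiplication and marginalized ($\downarrow$) by summation. We write $\|\cdot\|$ for the $\ell_1$ norm.

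In this section, $Q$ is a fixed variable with at most $k$ states, and every set of variables considered has at most $d$ configurations. Constants in $O(\cdot)$ may depend on $k$ and $d$.

### 2.1. Experiments

An *experiment* over $x$ is a finite multiset $\phi=(\phi_i)_i$ of nonzero potentials over $x$, called its members. Each member stands for one outcome of some observations. The *total* of $\phi$ is $\bar\phi\triangleq\sum_i\phi_i$. We define

$$\phi\times\psi\triangleq(\phi_i\times\psi_j)_{i,j},\qquad \phi^{\downarrow y}\triangleq(\phi_i^{\downarrow y})_i,$$

where zero products are dropped.

**Proposition 1.** *Experiments form a valuation algebra. That is, combination is commutative and associative, successive marginalizations compose, and $(\phi\times\psi)^{\downarrow z}=\phi\times\psi^{\downarrow z\cap y}$ whenever $\phi$ is over $x$, $\psi$ is over $y$, and $x\subseteq z\subseteq x\cup y$.*

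*Proof.* These identities hold for potentials, and so they hold member by member. □

Variable elimination therefore computes marginals of combinations of experiments [14].

Let $\Delta$ be the simplex of mass functions on $\Omega_Q$. The *law* $\mathcal L(\phi)$ of a nonempty experiment over $\{Q\}$ is the distribution on $\Delta$ that puts weight $\|\phi_i\|/\|\bar\phi\|$ on $\phi_i/\|\phi_i\|$. We compare laws in the Kantorovich distance

$$W(\mathcal L,\mathcal L')\triangleq\sup_u\Big|\int u\,d\mathcal L-\int u\,d\mathcal L'\Big|,$$

where $u$ ranges over the functions on $\Delta$ that are 1-Lipschitz for $\|\cdot\|$.

### 2.2. A Distance Between Experiments

We need a distance that tells whether one experiment can replace another in any later computation. Fix an integer $r\ge1$. For $g:\Omega_Q^r\to[0,1]$ and a potential $v$ over $\{Q\}$, let

$$F_g(v)\triangleq\Big(\sum_q v(q)\Big)^{1-r}\sum_{q_1,\dots,q_r}g(q_1,\dots,q_r)\,v(q_1)\cdots v(q_r),\qquad F_g(0)\triangleq0. \tag{1}$$

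For $v\in\Delta$, this is the expectation of $g$ at $r$ independent samples from $v$. The function $F_g$ is positively homogeneous, and $0\le F_g(v)\le\|v\|$. By the product rule its partial derivatives lie in $[-(r-1),r]$, so

$$|F_g(v)-F_g(v')|\le r\|v-v'\|. \tag{2}$$

A *context* for $x$ is a finite list $C=(C_j)_j$ of nonnegative $\Omega_Q\times\Omega_x$ matrices. The *score* of an experiment $\phi$ over $x$ is

$$V_g(\phi,C)\triangleq\frac{\sum_{i,j}F_g(C_j\phi_i)}{\sum_j\|C_j\bar\phi\|}.$$

It lies in $[0,1]$ when the denominator is positive. Otherwise we set it to $-1$. For experiments over the same variables, define the pseudometric

$$\rho(\phi,\psi)\triangleq\sup_{g,C}|V_g(\phi,C)-V_g(\psi,C)|.$$

**Lemma 2.** *We have $\rho(\phi\times\phi',\psi\times\psi')\le\rho(\phi,\psi)+\rho(\phi',\psi')$ and $\rho(\phi^{\downarrow y},\psi^{\downarrow y})\le\rho(\phi,\psi)$.*

*Proof.* Multiplication by a member $\phi'_l$ is a linear map with a nonnegative matrix $N_l$. Hence $V_g(\phi\times\phi',C)=V_g(\phi,(C_jN_l)_{j,l})$, and the same holds with $\psi$ in place of $\phi$. This gives $\rho(\phi\times\phi',\psi\times\phi')\le\rho(\phi,\psi)$. Treating the second factor in the same way and using the triangle inequality proves the first claim. Marginalization is also a nonnegative linear map, which proves the second. □

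**Lemma 3.** *Let $\phi$ and $\psi$ be experiments over $\{Q\}$ with $\rho(\phi,\psi)<1$. If one is nonempty, then so is the other, and*

$$W(\mathcal L(\phi),\mathcal L(\psi))\le2\rho(\phi,\psi)+2\sqrt{k/r}.$$

*Proof.* Use the context that consists of the identity matrix. The score is then $-1$ for the empty experiment, and $\int F_g\,d\mathcal L(\phi)\ge0$ for a nonempty $\phi$. This proves the first assertion.

Let $u$ be 1-Lipschitz. After adding a constant, it has values in $[0,2]$. Let $g(q_1,\dots,q_r)=u(\hat\pi)/2$, where $\hat\pi$ is the empirical distribution of $q_1,\dots,q_r$. For samples from $\pi\in\Delta$,

$$|2F_g(\pi)-u(\pi)|\le \mathbb E\|\hat\pi-\pi\|\le\sum_q\sqrt{\pi(q)/r}\le\sqrt{k/r}.$$

Integrating against the two laws gives the bound. □

### 2.3. Standard Form and Merging

Let $T\subseteq\Omega_x$ be the support of $\bar\phi$. The *weight* and *direction* of a member are

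$$\mu_i\triangleq\sum_{\mathbf x\in T}\frac{\phi_i(\mathbf x)}{\bar\phi(\mathbf x)},\qquad a_i(\mathbf x)\triangleq\frac{\phi_i(\mathbf x)}{\mu_i\,\bar\phi(\mathbf x)}\quad(\mathbf x\in T).$$

Thus $a_i\in[0,1]^T$ and $\sum_i\mu_i=|T|\le d$.

Consider a context with denominator $Z>0$. Obtain $A_j$ from $C_j$ by keeping the columns in $T$ and multiplying column $\mathbf x$ by $\bar\phi(\mathbf x)/Z$. The entries of all the matrices $A_j$ together sum to one. By homogeneity,

$$V_g(\phi,C)=\sum_i\mu_i\,h(a_i),\qquad\text{where } h(a)\triangleq\sum_jF_g(A_ja). \tag{3}$$

The function $h$ depends on $\phi$ only through $\bar\phi$. By (2), for nonnegative $a$ and $a'$,

$$|h(a)-h(a')|\le r\|a-a'\|_\infty. \tag{4}$$

Let $\eta=2^{-\ell}$ for an integer $\ell\ge1$. The *merged* experiment $\phi/\eta$ is obtained by adding up the members that have the same integer vector $\lfloor a_i/\eta\rfloor$.

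**Lemma 4.** *The experiment $\phi/\eta$ has at most $(1+1/\eta)^d$ members, and $\rho(\phi,\phi/\eta)\le rd\eta$.*

*Proof.* Each coordinate of $\lfloor a_i/\eta\rfloor$ has at most $1+1/\eta$ possible values. Merging preserves the total, and hence every denominator and every function $h$. A sum of members has the sum of their weights and the weighted mean of their directions. That mean is within $\eta$ of each of these directions in every coordinate. Now apply (3) and (4). □

### 2.4. Signatures

Merging makes each experiment small, but exponentially many different merged experiments remain. To reduce their number, we use the fact that $h$ is analytic on a scale proportional to the coordinates of its argument, uniformly over all contexts.

The shifted directions $a_i+\eta\mathbf 1$ lie in $[\eta,2)^T$. Partition this set into at most $(\ell+1)^d$ *boxes*, each a product of intervals $[2^{-j},2^{1-j})$ with $0\le j\le\ell$. A point of a box with center $c$ can be written coordinatewise as $c(1+t/3)$, with $t\in[-1,1)^T$. Let $t_i$ be this local coordinate for $a_i+\eta\mathbf 1$. For a box $B$ and a multi-index $\beta\in\mathbb N^T$, define the moment

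$$M_{B,\beta}(\phi)\triangleq\sum_{i:\;a_i+\eta\mathbf 1\in B}\mu_i\,t_i^{\beta}.$$

For every $\beta$ we have $\sum_B|M_{B,\beta}(\phi)|\le d$. Let $J$ be the least integer such that

$$5^r\,2^d\big((\ell+1)^d+2d^2\big)\,2^{-J}\le\eta. \tag{5}$$

Then $J=O(r+\ell)$. The *signature* of $\phi$ has two parts:

(i) the support $T$ and the integers $\lfloor\log_{1+\eta}\bar\phi(\mathbf x)\rfloor$ for $\mathbf x\in T$;

(ii) the integers $\lfloor2^JM_{B,\beta}(\phi)\rfloor$ for all boxes $B$ and all $\beta\in\{0,\dots,J-1\}^T$.

Part (i) is the equivalence class that [20] assigns to the potential $\bar\phi$.

**Proposition 5.** *Part (ii) takes at most $\exp(O((r+\ell)^{2d+1}))$ values. If $\phi$ and $\psi$ have the same signature, then $\rho(\phi,\psi)\le5rd\eta$.*

*Proof.* Part (ii) consists of at most $(\ell+1)^dJ^d$ integers, each with at most $2d\,2^J+1$ possible values. This gives the count.

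For the second claim, fix $g$ and a context. The totals have the same support, so the two denominators vanish together. We may assume that both are positive.

We first make the totals equal. Multiply every member of $\psi$ by $\bar\phi/\bar\psi$ on $T$. This leaves weights and directions unchanged. By part (i), every multiplier is within $\eta$ of one. If $Z$ is the original denominator, the denominator changes by at most $\eta Z$, and by (2) the numerator changes by at most $r\eta Z$. Since scores lie in $[0,1]$, the score changes by at most $(r+1)\eta$.

Both scores now have the form (3) with the same $h$. By (4), shifting the directions by $\eta\mathbf 1$ changes each of the two sums by at most $rd\eta$.

Fix a box $B$ with center $c$, and let $H_B(t)=h(c(1+t/3))$. Allow $t$ to be complex, with all coordinates of modulus at most 2. Each coordinate of $1+t/3$ then has real part at least $1/3$ and modulus at most $5/3$. For a nonzero $A_j$, the vector $v=A_j(c(1+t/3))$ satisfies

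$$\Big|\sum_qv(q)\Big|\ge\tfrac13\|A_jc\|>0,\qquad\sum_q|v(q)|\le\tfrac53\|A_jc\|.$$

Formula (1) therefore defines a holomorphic function of $t$ near this polydisc, and $|F_g(v)|\le5^r\|A_jc\|/3$. The coordinates of $c$ are at most $3/2$, so $\sum_j\|A_jc\|\le3/2$ and $|H_B|\le5^r$. By Cauchy's estimates, the Taylor coefficients of $H_B$ at zero satisfy $|H_{B,\beta}|\le5^r2^{-|\beta|}$.

The difference between the two shifted sums is

$$\sum_B\sum_\beta H_{B,\beta}\big(M_{B,\beta}(\phi)-M_{B,\beta}(\psi)\big).$$

If all coordinates of $\beta$ are below $J$, the moments differ by at most $2^{-J}$. These terms contribute at most $(\ell+1)^d5^r2^d2^{-J}$. The sum of $2^{-|\beta|}$ over the other multi-indices is at most $d\,2^{d-J}$, so they contribute at most $2d^2\,5^r2^{d-J}$. By (5), the difference is at most $\eta$.

The total error is at most $(r+1)\eta+2rd\eta+\eta\le5rd\eta$. □

## 3. Credal Networks

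### 3.1. Definitions

An *extensively specified credal network* consists of a directed acyclic graph on $n$ variables and, for each variable $X$, a finite nonempty set $K_X$ of rational tables $p(X\mid\mathrm{pa}(X))$. Its treewidth $w$ is that of the moral graph. We write $k$ for the largest number of states, $b$ for the size of the input in bits, and $d\triangleq k^{w+1}$.

A *selection* $s$ picks one table from each $K_X$, and so defines a joint mass function $p_s$. The strong extension $S$ is the convex hull of all the $p_s$. Tables may carry nonnegative rational costs. The cost of a selection is the sum of the costs of its tables.

### 3.2. Preposterior Inference

Let $Q$ be a target variable, and let $\mathbf e$ be evidence already obtained on a possibly empty set $e$. Let $o$ be a set of variables, disjoint from $e$, that are yet to be observed. The size of $o$ is unrestricted.

For $p\in S$ with $p(\mathbf e)>0$, let $\mathcal L_p$ be the distribution of the posterior $p(Q\mid\mathbf o,\mathbf e)$ when $\mathbf o$ is drawn from $p(\cdot\mid\mathbf e)$. Given a *reward* $u:\Delta\to\mathbb R$, the *preposterior value* is

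$$U(p)\triangleq\int u\,d\mathcal L_p=\sum_{\mathbf o}p(\mathbf o\mid\mathbf e)\,u\big(p(Q\mid\mathbf o,\mathbf e)\big).$$

The *value of information* is $U(p)-u(p(Q\mid\mathbf e))$.

A decision problem with utilities $\mathrm{util}(a,q)\in[0,1]$ gives the reward $u(\pi)=\max_a\sum_q\pi(q)\,\mathrm{util}(a,q)$, which is convex and 1-Lipschitz. For $u(\pi)=\max_q\pi(q)$, we call $U(p)$ the *accuracy*. It is the probability that the best guess of $Q$ is right. For negative entropy, the value of information is the mutual information.

Let $\overline U$ and $\underline U$ be the supremum and infimum of $U(p)$ over all $p\in S$ with $p(\mathbf e)>0$. We assume that there is such a $p$.

**Proposition 6.** *If $u$ is convex, then $\overline U$ is attained by a selection.*

*Proof.* The function $\hat u(v)=\|v\|\,u(v/\|v\|)$, with $\hat u(0)=0$, is convex. Hence so is $p(\mathbf e)U(p)=\sum_{\mathbf o}\hat u(p(Q,\mathbf o,\mathbf e))$ as a function of $p$. For a mixture $p=\sum_s\lambda_sp_s$, this gives

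$$p(\mathbf e)U(p)\le\sum_s\lambda_s\,p_s(\mathbf e)\,U(p_s)\le p(\mathbf e)\max_sU(p_s),$$

where selections with $p_s(\mathbf e)=0$ are omitted. □

The lower value can require a mixture. For a decision problem with $e=\emptyset$, the minimax theorem shows that $\underline U$ is the largest expected utility that one randomized decision rule can guarantee under all selections. This is the $\Gamma$-maximin value.

## 4. The Approximation Scheme

Given $\epsilon\in(0,1)$, let $r=\lceil64k/\epsilon^2\rceil$. Let $\ell$ be the least integer for which $\eta=2^{-\ell}$ satisfies $6nrd\eta\le\epsilon/8$.

The algorithm manipulates sets of *entries* $(s,\psi)$, where $s$ is a partial selection and $\psi$ is an experiment. Write $I_{\mathbf x}$ for the indicator potential of a state $\mathbf x$. For each variable $X$, the input set $\Psi_X$ has one entry for each table $p\in K_X$. Its experiment has the following members:

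(i) the nonzero potentials $p\times I_{\mathbf x}$, for $\mathbf x\in\Omega_X$, if $X\in o$;

(ii) the potential $p\times I_{\mathbf e^{\downarrow X}}$, unless it is zero, if $X\in e$;

(iii) the potential $p$ otherwise.

Combining the input experiments of a selection $s$ and marginalizing to $Q$ gives the nonzero potentials $p_s(Q,\mathbf o,\mathbf e)$, indexed by $\mathbf o$. This experiment is nonempty exactly when $p_s(\mathbf e)>0$, and its law is then $\mathcal L_{p_s}$.

The *pruned combination* $\Psi\boxtimes\Psi'$ is computed in two steps. First form $(s\cup s',(\psi\times\psi')/\eta)$ for all $(s,\psi)\in\Psi$ and $(s',\psi')\in\Psi'$. Then keep one cheapest entry for each signature.

Compute a tree decomposition of width $w$ [3] and root it at a bag containing $Q$. This gives an elimination ordering of the other variables in which no domain has more than $w+1$ variables. For each variable in this order, combine the sets whose domain contains it, two at a time, using $\boxtimes$. Sum the variable out of every experiment of the result, which then replaces those sets. Finally, combine the remaining sets using $\boxtimes$, and return $(s,\mathcal L(\psi))$ for every entry with nonempty $\psi$.

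Consider a set $\Psi$ built from $j$ input sets. For a partial selection $s$ of these $j$ variables, let $\phi_s$ be the experiment produced by the same combinations and marginalizations without merging or pruning.

**Lemma 7.** *Let $\delta=6rd\eta$.*

*(a) Every $(s,\psi)\in\Psi$ satisfies $\rho(\psi,\phi_s)\le(j-1)\delta$.*

*(b) For every partial selection $s$ of the $j$ variables, some $(s',\psi)\in\Psi$ costs no more than $s$ and satisfies $\rho(\psi,\phi_s)\le(j-1)\delta$.*

*Proof.* Both claims hold for the input sets, and marginalization preserves them by Lemma 2. Suppose that they hold for two sets built from $j_1$ and $j_2$ inputs, and consider their pruned combination.

For (a), the two errors add by Lemma 2, and merging adds at most $rd\eta$ by Lemma 4.

For (b), split $s$ into its two parts and combine the entries supplied by the induction hypothesis. The result costs no more than $s$. Merging adds at most $rd\eta$ to the error. Pruning keeps an entry with the same signature and no greater cost, which adds at most $5rd\eta$ by Proposition 5.

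In both cases the error is at most $(j_1-1)\delta+(j_2-1)\delta+\delta=(j_1+j_2-1)\delta$. □

**Theorem 8.** *For bounded treewidth and number of states, the algorithm runs in time*

$$b^{O(1)}\exp\Big(O\big((\log n+\epsilon^{-2})^{2d+1}\big)\Big).$$

*Every returned pair $(s,\mathcal L)$ satisfies $p_s(\mathbf e)>0$ and $W(\mathcal L,\mathcal L_{p_s})\le\epsilon/2$. For every selection $s$ with $p_s(\mathbf e)>0$, some returned pair $(s',\mathcal L)$ costs no more than $s$ and satisfies $W(\mathcal L,\mathcal L_{p_s})\le\epsilon/2$.*

*Proof.* In the final set, the errors of Lemma 7 are at most $\epsilon/8$. Since $2\sqrt{k/r}\le\epsilon/4$, both guarantees follow from Lemma 3.

For the running time, let $\Pi\le2^b$ be the product of all denominators in the tables. Every value of a member or of a total is a sum of at most $k^n$ products, each with at most one factor per variable. It is therefore a multiple of $1/\Pi$ and at most $k^n$. Hence exact arithmetic needs polynomially many bits, and part (i) of a signature takes $O((b/\eta)^d)$ values.

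By Proposition 5, every set has at most $b^d\exp(O((r+\ell)^{2d+1}))$ entries. By Lemma 4, combining two entries, merging, and computing the signature take time polynomial in $b$, $1/\eta$ and $J$. There are $n-1$ pruned combinations, and $r+\ell=O(\log n+\epsilon^{-2})$. □

No lower bound on the probability of $\mathbf e$ is needed. If $o=\emptyset$, every experiment has at most one member, and part (ii) of the signature is determined by part (i). The algorithm then runs in polynomial time and prunes in the manner of [20].

**Corollary 9.** *Let the treewidth and the number of states be bounded, and let $u$ be 1-Lipschitz and computable in polynomial time. The following problems can be solved to additive error $\epsilon$ in time $b^{O(1)}\exp((\epsilon^{-1}\log n)^{O(1)})$.*

*(a) Maximize or minimize the preposterior value, or the value of information, over the selections within a budget. In particular, approximate $\overline U$ for convex $u$.*

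*(b) Given a Bayesian network with observation costs, targets $X_1,\dots,X_m$ with a common set of states, and weights $\lambda_j\ge0$ summing to one, choose a set $o$ within a budget to maximize $\sum_j\lambda_j\,\mathbb E[u(p(X_j\mid\mathbf o,\mathbf e))\mid\mathbf e]$.*

*Proof.* (a) The distribution $p(Q\mid\mathbf e)$ is the mean of $\mathcal L_p$. Both objectives are therefore 2-Lipschitz functions of the law with respect to $W$. Apply Theorem 8 with $\epsilon/4$, and take the best returned pair within the budget.

(b) Give each candidate variable a new observed child with two tables. One copies the candidate and carries its cost. The other is constant and free. Selections then correspond to sets of observations.

It remains to reduce to one target. Take a rooted binary tree decomposition in which each target is assigned to its own node, whose bag contains it. At each node $t$, add an observed parentless variable $G_t$ with three states and a hidden variable $Q_t$. According to $G_t$, the variable $Q_t$ copies the target at $t$ or the variable $Q_{t'}$ of one of the two children. Choose the three probabilities in proportion to the weight at $t$ and the total weights of the two subtrees. If all three weights are zero, make $Q_t$ constant.

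The variable at the root equals $X_j$ for a random index $j$ with distribution $\lambda$. This index is observed and is independent of the original network. The preposterior value of the root variable is thus the required sum, and the width has grown by at most four. Now apply (a). □

Entropy is Hölder continuous with exponent $1/2$. By the coupling form of $W$ and Jensen's inequality, it is covered by running the algorithm with an error of order $\epsilon^2$.

When $e=\emptyset$, each table may also range over the convex hull of $K_X$. Such a table is a mixture of at most $d$ members of $K_X$, by Carathéodory's theorem. Rounding the mixture weights to multiples of $1/M$ changes the joint distribution by at most $nd/M$ in $\ell_1$ norm. It changes the law by at most $4nd/M$, because $\hat u$ is 4-Lipschitz when $u$ is 1-Lipschitz with values in $[0,2]$. Polynomially many tables per variable therefore suffice.

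## 5. A Matching Lower Bound

We now reduce Max-Cut to the approximation of the upper accuracy. In this section $e=\emptyset$, and a *sign* is a variable with states $\pm1$.

### 5.1. Amplification

A *module* is a credal network with a set of observed variables and a distinguished sign $Y$, its output. Under a given selection, let $M=\mathbb E[Y\mid\mathbf o]$. The *strength* of the module is $\sigma=\mathbb E[M^2]$. The accuracy for the target $Y$ is $(1+\mathbb E|M|)/2$, so

$$\tfrac12(1+\sigma)\le U\le\tfrac12(1+\sqrt\sigma). \tag{6}$$

The *product* of two disjoint modules has output $Y_1Y_2$, and its strength is $\sigma_1\sigma_2$. The *pool* of disjoint modules with outputs $Y_1,\dots,Y_N$ has as output a new hidden fair sign $X$, and it has additional observed variables $W_j=XY_j$. Both operations join modules through bags of three variables, so they preserve any treewidth bound of at least two.

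The upper bound in the next lemma is a known subadditivity property (see [1]). We include its proof.

**Lemma 10.** *If the modules have strengths $\sigma_j$ with sum $\Sigma$, the strength of their pool lies between $\Sigma/(1+\Sigma)$ and $\Sigma$.*

*Proof.* Let $M_j$ be the posterior mean of $Y_j$ within its own module. The statistic $\hat X=\sum_jM_jW_j$ is a function of the observations. It satisfies

$$\mathbb E[X\hat X]=\Sigma,\qquad \mathbb E[\hat X^2]=\Sigma+\sum_{i\ne j}\sigma_i\sigma_j\le\Sigma+\Sigma^2.$$

Replacing $X$ by its posterior mean in the first identity and applying the Cauchy–Schwarz inequality gives the lower bound.

For the upper bound, reveal the modules one at a time. Let $t$ be the current posterior mean of $X$. The observations inside module $j$ leave $t$ unchanged and determine $M_j=v$. Then $W_j=\pm1$ with probability $(1\pm tv)/2$, and the new posterior mean is $(t\pm v)/(1\pm tv)$. The conditional variance of this step is zero if $|t|=1$, and otherwise it is

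$$\frac{v^2(1-t^2)^2}{1-t^2v^2}\le v^2.$$

The posterior means form a martingale that starts at zero. Their final second moment is therefore at most $\sum_j\mathbb E[M_j^2]=\Sigma$. □

Fix an integer $N\ge16$. One *round* takes $2N$ copies of a module, forms $N$ products of two copies each, and pools them. Like Valiant's amplification of formulas [24], repeated rounds drive the strength away from an unstable fixed point.

**Lemma 11.** *After a suitable number $O(\log N)$ of rounds, the following holds for every selection. If all copies of the original module have strength at most $1/N$, the final strength is at most $1/N$. If all have strength at least $1/(N-8)$, the final strength is at least $1-9/N$.*

*Proof.* In the first case, $\Sigma\le N\cdot N^{-2}$ in every round, and Lemma 10 applies.

In the second case, write the current lower bound on the strengths as $1/(Ny)$. Initially $y=1-8/N$. By Lemma 10, one round replaces $y$ by $y'=y^2+1/N$. While $1/2\le y\le1-8/N$,

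$$1-y'=(1-y)(1+y)-1/N\ge\tfrac{11}{8}(1-y).$$

Hence $y<1/2$ after $O(\log N)$ rounds. From then on $y'\le y/2+1/N$, so $y\le3/N$ after $O(\log N)$ further rounds. One more round gives $y\le1/N+9/N^2$, and the strength is at least $1/(1+9/N)\ge1-9/N$. □

### 5.2. Encoding a Graph

Fix $w\ge8$ and let $D=2^{w-7}$. Let $R$ be uniform on $\{1,\dots,D\}$. Independently, let $Z$ be $0$ with probability $1/2$, and $\pm1$ with probability $1/4$ each. These two hidden variables are encoded by $w-5$ fair bits. The output $Y$ equals $1$ if $Z=0$, and is an independent fair sign otherwise.

A *probe* with vector $v\in[0,1]^D$ is an observed sign with conditional mean $Zv_R$. Consider two conditionally independent probes with known vectors $v$ and $v'$. The outcome $(t,t')$ has probability $\frac14\big(1+tt'\,\frac{v\cdot v'}{2D}\big)$. The expectation of $Y$ times the indicator of this outcome is $1/8$. Summing over the four outcomes shows that the strength is

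$$f(v,v')=\frac1{4\big(1-(\frac{v\cdot v'}{2D})^2\big)}=\frac14\sum_{j\ge0}\Big(\frac{v\cdot v'}{2D}\Big)^{2j}\in\Big[\frac14,\frac13\Big]. \tag{7}$$

We extend $f$ bilinearly to finitely supported signed measures.

Take a simple graph on $m\ge2$ vertices, with Laplacian matrix $A$. Let $L$ be the least positive even integer with $\binom{L+D-1}{D-1}\ge m$. Then $L\le m$ and $L=O(m^{1/(D-1)})$. Let $\Lambda=\{\beta/L:\beta\in\mathbb N^D,\ |\beta|\le L\}$, a set of size polynomial in $m$.

**Lemma 12.** *In time polynomial in $m$, one can compute rational signed measures $\xi_1,\dots,\xi_m$ and $\xi'_1,\dots,\xi'_m$ on $\Lambda$ such that $f(\xi_i,\xi'_j)=A_{ij}$ for all $i,j$. Each has total mass zero, and all their values have modulus at most $\exp(O(L\log m))$.*

*Proof.* Choose distinct multi-indices $\beta_1,\dots,\beta_m\in\mathbb N^D$ of degree $L$. Let $\xi'_j$ be the finite difference of order $\beta_j$:

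$$\xi'_j=\sum_{\beta\le\beta_j}(-1)^{|\beta_j-\beta|}\binom{\beta_j}{\beta}\,\delta_{\beta/L}.$$

It has total mass zero and values of modulus at most $2^L$. It integrates $v^{\beta_j}$ to $\beta_j!\,L^{-L}$. It integrates every other monomial of degree $L$ to zero, because such a monomial has a smaller exponent than $\beta_j$ in some coordinate.

Let $G_{ij}=f(\xi'_i,\xi'_j)$. Since $(v\cdot v')^l=\sum_{|\beta|=l}\frac{l!}{\beta!}v^\beta v'^\beta$, every term of the series (7) contributes a positive semidefinite matrix to $G$. The term of degree $L$ contributes a diagonal matrix with entries at least

$$\kappa=\tfrac14(2D)^{-L}L^{-2L}.$$

Hence $G$ is invertible, and $G^{-1}$ has spectral norm at most $1/\kappa$. Put $\xi_i=\sum_j(AG^{-1})_{ij}\,\xi'_j$. Then $f(\xi_i,\xi'_j)=A_{ij}$. The spectral norm of $A$ is at most $2m$, so the values of $\xi_i$ have modulus at most $2m^22^L/\kappa$.

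The entries of $G$ are computed from the closed form in (7). Everything else is rational linear algebra of polynomial size. □

Choose a rational $\tau\in(0,1]$, with $\log(1/\tau)=O(L\log m)$, such that all values of the measures $\tau\xi_i$ and $\tau\xi'_i$ have modulus less than $1/|\Lambda|$.

**Lemma 13.** *In polynomial time one can construct a module with binary variables and treewidth at most $w$, and a rational $\sigma_0\ge1/4$, such that the largest strength over all selections is*

$$\sigma_0+\frac{\tau^2}{m^2}\,\mathrm{maxcut}.$$

*Proof.* To $R$, $Z$ and $Y$ we add an observed fair sign $H$ and two *arms*. We describe the first arm. The second has its own variables and uses $\xi'_i$ in place of $\xi_i$.

For each vertex $i$ there are two hidden fair signs $C_{i,+1}$ and $C_{i,-1}$, called keys, and an observed child $E_i$ of both. The variable $E_i$ has two tables, indexed by $s_i\in\{\pm1\}$. Table $s_i$ sets $E_i=C_{i,s_i}$. These are the only imprecise variables.

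Given $H$, the arm draws one triple $(i,t,v)\in\{1,\dots,m\}\times\{\pm1\}\times\Lambda$ with probability

$$\frac1{2m}\Big(\frac1{|\Lambda|}+H\,t\,\tau\,\xi_i(v)\Big).$$

These numbers are positive and sum to one. To implement the draw, list the triples in order of $i$. For the $a$th triple, an observed binary variable $T_a$ indicates that the drawn triple has index at most $a$. Its parents are $H$ and $T_{a-1}$, with $T_0=0$.

For the $a$th triple $(i,t,v)$ there is also an observed sign $O_a$. If $(T_{a-1},T_a)=(0,1)$, its conditional mean is $C_{i,t}Zv_R$. Otherwise it is fair.

To bound the treewidth, put $H$ and the $w-5$ hidden bits in every bag. Along each arm, use a path of bags that also contain $T_{a-1}$, $T_a$ and the two current keys. Each of $O_a$, $E_i$ and $Y$ is added to a pendant copy of a suitable bag. No bag has more than $w+1$ variables.

We now compute the strength. The drawn triple is observed. If $t=s_i$, its key is known, and $O_aE_i$ is a probe with vector $v$. If $t\ne s_i$, the unknown key makes $O_a$ an independent fair sign, which is a probe with vector $0$. Given the drawn triples, the remaining observations are independent of $Y$ and the two probes. Given $H$, the vector of the first probe therefore has distribution

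$$\nu+\frac{H\tau}{2m}\sum_is_i\xi_i,\qquad\text{where }\nu=\tfrac12\delta_0+\tfrac12\mathrm{Uniform}(\Lambda).$$

The vector of the second probe is conditionally independent and has the analogous distribution, with choices $s'_j$. Averaging over $H$ cancels the terms that are linear in $H$. The strength is thus

$$f(\nu,\nu)+\frac{\tau^2}{4m^2}\,s^{\mathsf T}As'.$$

Since $A$ is positive semidefinite, the maximum of $s^{\mathsf T}As'$ is attained with $s=s'$. Finally, $s^{\mathsf T}As$ is four times the size of the cut defined by $s$. Take $\sigma_0=f(\nu,\nu)$. □

### 5.3. The Reduction

**Theorem 14.** *Fix $w\ge8$ and $\epsilon\in(0,1/4)$, and let $D=2^{w-7}$. Given a graph on $m$ vertices and an integer $1\le h\le m^2$, one can construct in time*

$$\exp\big(O(m^{2/(D-1)}\log^2m)\big)$$

*a credal network with binary variables and treewidth at most $w$ with the following property. Its upper accuracy is at least $1-\epsilon$ if the graph has a cut of size at least $h$, and at most $1/2+\epsilon$ otherwise.*

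*Proof.* Take the module of Lemma 13, and set

$$\theta=\sigma_0+\frac{\tau^2(h-1)}{m^2},\qquad N=\big\lceil\max\{8m^2/\tau^2,\;9/\epsilon^2\}\big\rceil.$$

Form its product with a precise module of strength $\lambda=1/(N\theta)\le1$. Such a module consists of an observed bit that equals one with probability $\lambda$, and an output that is $1$ in that case and fair otherwise.

If there is no cut of size at least $h$, every selection of the product has strength at most $\lambda\theta=1/N$. Otherwise, some selection of the original module has strength $\sigma\ge\theta+\tau^2/m^2$. Since $\sigma\le1$, we have $\theta/\sigma\le1-\tau^2/m^2\le1-8/N$. The product then has strength $\lambda\sigma\ge1/(N-8)$.

Apply the rounds of Lemma 11, and take the final output as the target. In the second case, use the same selection in every copy. The bounds on the accuracy follow from (6) and Proposition 6. The network has size $N^{O(\log N)}m^{O(1)}$, and $\log N=O(L\log m)$. □

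Write $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ asks for much less than the exponential time hypothesis.

**Corollary 15.** *Fix $\epsilon\in(0,1/4)$. Let $c(w)$ be the infimum of the $c\ge1$ such that the upper accuracy of binary networks of treewidth at most $w$ can be approximated within $\epsilon$ in time $\exp(O(\log^cb))$. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, we have $c(w)=\Theta(2^w)$. In particular, for all large enough $w$, no polynomial-time algorithm achieves error $\epsilon$.*

*Proof.* Theorem 8 and Proposition 6 give $c(w)\le2^{w+2}+1$.

Max-Cut is NP-complete [9]. By the assumption, there is thus a $\gamma>0$ such that it cannot be solved in time $2^{O(m^\gamma)}$. Apply Theorem 14 with a parameter smaller than $1/4-\epsilon$, so that an $\epsilon$-approximation separates the two cases. An algorithm with exponent $c$ then solves Max-Cut in time $\exp(O(m^{2c/(D-1)}\log^{2c}m))$. Hence $c\ge\gamma(2^{w-7}-1)/2$. □

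For a binary target, error $1/4$ is achieved by always answering $3/4$. The lower bound therefore covers every nontrivial constant error. It also applies to precise models.

**Corollary 16.** *The reduction of Theorem 14 can instead produce, with the same gap and time bound, an instance of the following problem. Given a tree-shaped Bayesian network with a binary root and at most $2^{w+O(1)}$ states per variable, choose a prescribed number of candidate leaves to maximize the accuracy for the root.*

*Proof.* Start from the network of Theorem 14, with target $Q$ and observed set $o$. For each $X\in o$, add a hidden fair sign $P_X$. If $X$ is precise, offer one candidate observation, the pair $(X,P_X)$. If $X$ is a variable $E_i$, delete it and offer the two candidates $(C_{i,+1},P_X)$ and $(C_{i,-1},P_X)$. The new target is $Q'=Q\prod_{X\in o}P_X$, and $|o|$ candidates may be chosen.

If some $P_X$ stays hidden, the accuracy is $1/2$. Otherwise exactly one candidate has been chosen for each $X$. Such a choice corresponds to a selection and has the same accuracy. The optimum is therefore unchanged.

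The product that defines $Q'$ can be accumulated along a binary tree decomposition in which each $X\in o$ has its own node. This adds a constant number of variables to each bag. Now regard each bag as a single variable. The bags form a Markov tree, whose tables can be computed in polynomial time by exact inference. Root this tree at a bag containing $Q'$, make $Q'$ the parent of that bag, and attach each candidate as a leaf to a bag that contains it. □

## 6. The Lower Value over the Strong Extension

Corollary 9 approximates the least accuracy over all selections. We now show that allowing mixtures of selections makes the problem much harder. The reduction tests a whole computation by comparing the distributions of a configuration before and after one step. Related devices are used to shorten interactive protocols in [7, 13].

We use Shamir's theorem [22] in the following form. Every language in PSPACE has a polynomial-time interactive proof with public coins, in which some prover makes the verifier accept each member with probability one, and no prover makes it accept a nonmember with probability above $1/2$.

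Fix a PSPACE-complete language, and implement its verifier on a one-tape machine. At each step, the machine receives one bit from the prover and then one fair coin, and it may ignore either. For a given input, it starts in a configuration $\mathbf c_{\rm in}$, uses at most $T$ cells and halts within $T$ steps, where $T$ is polynomial in the input length. We may assume that it has a unique accepting configuration $\mathbf c_{\rm acc}$, and that halting configurations stay fixed.

Configurations are strings of length $T$ over a fixed alphabet. Symbol $i$ of the successor $\mathrm{next}(\mathbf c,a,z)$ depends only on symbols $i-1,i,i+1$ of $\mathbf c$, the bit $a$ and the coin $z$. Extend this local rule arbitrarily, so that it applies to all strings.

**Theorem 17.** *For every fixed $\epsilon\in(0,1/2)$, it is PSPACE-hard to distinguish lower accuracy $\underline U=1/2$ from $\underline U\ge1-\epsilon$. This holds with $e=\emptyset$, for networks of treewidth at most seven with a fixed number of states, in which only root variables are imprecise.*

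*Proof.* We build a module. Its imprecise roots are the symbols of a string $C=(C_1,\dots,C_T)$ and a bit $A$. The credal set of each consists of all point masses. Its precise roots are a fair coin $Z$, a fair output sign $Y$, and a bit $H$ that equals one with probability $1/(T+1)$. Only the string $O=(O_1,\dots,O_T)$ is observed. It is defined as follows.

| | $Y=+1$ | $Y=-1$ |
|---|---|---|
| $H=0$ | $O=C$ | $O=\mathrm{next}(C,A,Z)$ |
| $H=1$ | $O=\mathbf c_{\rm acc}$ | $O=\mathbf c_{\rm in}$ |

The bags $\{Y,H,A,Z,C_{i-1},C_i,C_{i+1},O_i\}$ form a decomposition of width at most seven. The network is the pool of $N$ copies of this module, with $N$ fixed below. Its output is the target $Q$, and the signs $W_j=QY_j$ are observed.

Suppose that the input is in the language. Fix a prover that is always accepted, and let $\nu_t$ be the distribution of the configuration at time $t$. Then $\nu_0$ is concentrated on $\mathbf c_{\rm in}$, and $\nu_T$ on $\mathbf c_{\rm acc}$. Independently in each copy, draw $(C,A)$ as the configuration and the prover's bit at a uniformly random time in $\{0,\dots,T-1\}$. This defines a mixture of selections.

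Under this mixture, $O$ has distribution $\frac1{T+1}\sum_{t=0}^T\nu_t$ for either value of $Y$. The $Y_j$ are thus independent fair signs, jointly independent of $Q$ and all the strings $O$. The observations, including the $W_j$, are then independent of $Q$. Hence $\underline U=1/2$.

Suppose now that the input is not in the language. For each string $\mathbf c$, let $v(\mathbf c)$ be the supremum, over all provers, of the probability of ever reaching $\mathbf c_{\rm acc}$ from $\mathbf c$. Then $v(\mathbf c_{\rm acc})=1$ and $v(\mathbf c_{\rm in})\le1/2$. Also,

$$v(\mathbf c)\ge\mathbb E\big[v(\mathrm{next}(\mathbf c,a,Z))\big]\qquad\text{for all }\mathbf c\text{ and }a.$$

Every selection therefore satisfies

$$\mathbb E[v(O)\mid Y=+1]-\mathbb E[v(O)\mid Y=-1]\ge\frac1{2(T+1)}.$$

In copy $j$, guess $\hat Y_j=+1$ with probability $v(O)$, and $\hat Y_j=-1$ otherwise. Under any selection, the events $\hat Y_j=Y_j$ are independent, and each has probability at least $\frac12+\frac1{4(T+1)}$. Moreover, $\hat Y_jW_j=Q$ exactly when $\hat Y_j=Y_j$.

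By Hoeffding's inequality, there is an odd $N=O(T^2\log(1/\epsilon))$ for which the majority of the $\hat Y_jW_j$ equals $Q$ with probability at least $1-\epsilon$. This single rule achieves the bound under every selection, and hence under every mixture. Thus $\underline U\ge1-\epsilon$. The network has polynomial size, and its construction does not require computing $v$. □

## 7. Conclusion

Bounded treewidth and a bounded number of states make updating approximable in polynomial time [20]. We have shown what the same bounds give when the evidence is still to be observed. The set of possible laws of the posterior is approximable in quasi-polynomial time. So are the upper value over the strong extension and the best choice of observations in a Bayesian network. For the upper accuracy of binary networks, the exponent of the logarithm must grow as $2^w$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. The $\Gamma$-maximin value is PSPACE-hard to approximate, although the lower value over the individual Bayesian networks has an approximation scheme.

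These results concern worst-case complexity, and the exponents are too large for the algorithm to be used as it stands. Our lower bound also needs a large constant treewidth, or many states, and its amplifier branches repeatedly. It remains open whether there is a polynomial-time approximation scheme for binary trees, or for networks of bounded pathwidth such as hidden Markov models. The adaptive choice of observations is another question that we have not addressed.
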